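# Sparse Scaling Limits of Trained Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments of Cohen, Cont, Rossier and Xu indicate that a trained residual network can be sparse in depth: a few layers keep weights of order one, however many layers there are. Neither ordinary nor stochastic differential equations describe this regime. We derive it from gradient flow, for networks of fixed width with a smooth activation and independent Gaussian initial weights of size $L^{-1/2}$, where $L$ is the depth. Under a margin condition, the network first follows a linear ODE and learns the best affine fit. It stays there for a time that we determine to leading order, proportional to $L/\log L$ for $\tanh$. Then exactly one layer grows to order one, and the loss falls by an amount independent of $L$. The deep limit is a linear ODE with one nonlinear jump. For blocks with two weight matrices, we also show that training cannot stall at a later stage while one more layer would help, as long as its trajectory has bounded length. For a class of minimal nonlinear datasets, training converges to zero loss with a single layer of order one.

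## 1 Introduction

A residual network (ResNet) adds the output of each layer to its input (He et al., 2016). Writing $\tilde h=(h,1)$, the hidden states of a network with $L$ layers obey

$$h_0=x\in\mathbb R^d,\qquad h_{k+1}=h_k+\Delta_k\,\sigma(\theta_k\tilde h_k),\qquad \theta_k=(A_k,b_k),\tag{1}$$

where $\sigma$ acts componentwise. We treat two kinds of block.

- In a *scalar block*, $\Delta_k=\delta_k\in\mathbb R$ and $\theta_k\in\mathbb R^{d\times(d+1)}$. This is the model of Cohen et al. (2021).
- In a *matrix block*, $\Delta_k\in\mathbb R^{d\times M}$ and $\theta_k\in\mathbb R^{M\times(d+1)}$, for any fixed $M\ge1$.

We ask what (1) becomes as $L\to\infty$ when its weights are produced by training.

### 1.1 Connection to previous work

Cohen et al. (2021) measured how trained weights scale with depth and found three regimes, none of them the neural ODE of Chen et al. (2018). For two regimes they derived a linear ODE or an SDE limit, taking the scaling of the weights as a hypothesis. The third, sparse regime was left without a theory. Their results also raise a puzzle. The linear ODE computes only affine maps, so it cannot explain how a network fits nonlinear data.

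Later work derives the scaling from training in certain settings. Cont et al. (2022) treat nearly orthogonal inputs and a small initial loss. Marion et al. (2024) show that a network initialized as a discretized neural ODE remains one. For independent initial weights, Chizat (2025) and Chaintron et al. (2026) obtain a mean ODE over a fixed number of gradient steps. Zhang and Peyré (2026) study the convergence of linear ResNets. In all these limits each single layer is negligible.

Escape from a degenerate saddle has been studied for networks of fixed size and vanishing initialization (Jacot et al., 2021; Kumar and Haupt, 2025; Rawal and DeWeese, 2026). Kunin et al. (2025) propose that dormant neurons of a two-layer network race to grow along a homogeneous gradient flow, and Zhou et al. (2026) use extreme values to estimate when a wide network specializes. We borrow the picture of a race. Here the number of competitors diverges, they act by composition, and their lead over one another vanishes.

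### 1.2 Our contributions

We follow gradient flow beyond the time at which the differential-equation description fails. Let $m$ be the order of the first nonlinear Taylor term of $\sigma$.

1. The linear ODE is the correct limit until an explicit time of order $(L/\log L)^{(m-1)/2}$ (Theorem 3.4).
2. At that time exactly one layer becomes macroscopic. The hidden states acquire a jump, so they do not converge uniformly to any continuous process (Theorem 3.5).
3. For matrix blocks, a trajectory of bounded length stays sparse, and on the same time scale it exhausts all polynomial features of degree at most $m$ (Theorem 3.6).
4. On $d+2$ points with weakly nonlinear scalar labels, training reaches zero loss and one layer does all the nonlinear work (Theorem 3.7).

To our knowledge, this is the first derivation of the sparse regime from a training dynamics.

### 1.3 Notations

$|\cdot|$ is the Euclidean or Frobenius norm. The weights of layer $k$ are $w_k=(\Delta_k,\theta_k)\in\mathbb R^D$, and $\|\mathbf w\|^2=\sum_k|w_k|^2$. The mean over the data is $\mathbb E$, and $\|g\|^2=\mathbb E|g|^2$ for a function $g$ of the data. Powers of vectors are componentwise, and a dot denotes a derivative in training time. Constants $c,C>0$ never depend on $L$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$, and $o(1)$ is meant in probability.

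## 2 Methodology

### 2.1 Training procedure

Fix data $(x_i,y_i)\in\mathbb R^d\times\mathbb R^n$, $i\le N$, whose inputs affinely span $\mathbb R^d$. Fix a readout matrix $Q\in\mathbb R^{n\times d}$ of rank $n$. Set $f=Qh_L$ and $\mathcal L=\frac12\|f-y\|^2$. All the $w_k$ are trained, without regularization:

$$\dot{\mathbf w}=-\nabla\mathcal L(\mathbf w),\qquad w_k(0)=L^{-1/2}\,\Gamma\xi_k,\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_D).\tag{2}$$

Here $\Gamma$ is a fixed diagonal matrix with positive entries. Let $\mathcal L_{\rm aff}$ be the smallest loss of an affine map. As in the experiments of Cohen et al., training may be stopped at a prescribed loss. We write $t_\varepsilon$ for the first time at which $\mathcal L\le\mathcal L_{\rm aff}-\varepsilon$.

### 2.2 Scaling regimes

Cohen et al. distinguish regimes through norms of the weights. Table 1 gives the values that we prove.

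| Quantity | Linear regime | At time $t_\varepsilon$ |
|---|---|---|
| Maximum norm | $O(\sqrt{\log L/L})$ | order 1 |
| Maximum norm of increments | $O(\sqrt{\log L/L})$ | order 1 |
| Root sum of squares | order 1 | order 1 |

*Table 1. The last column is the signature of the sparse regime.*

## 3 Deep Network Limit

### 3.1 Setup and assumptions

**Assumption 3.1 (Activation function).** $\sigma$ is smooth, $\sigma'$ is bounded, and $\sigma(x)=x+c_mx^m+O(x^{m+1})$ at $0$, with $m\ge2$ and $c_m\ne0$.

For $\tanh$, $m=3$. For GELU and SiLU, normalized to have slope one, $m=2$. We put

$$q=m+1,\qquad \lambda=\sqrt{2\log L/L},\qquad T_L=\lambda^{2-q}=\Big(\frac{L}{2\log L}\Big)^{(m-1)/2}.$$

**Assumption 3.2 (Data).**

(i) The map $x\mapsto Qx$ has a smaller loss than every affine map whose linear part has rank less than $n$.

(ii) Some polynomial map of degree at most $m$ has a loss below $\mathcal L_{\rm aff}$.

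Condition (i) is the deficiency margin of Arora et al. (2019). Condition (ii) holds for generic labels on any $N\ge d+2$ distinct inputs.

We now define the linear limit. For $G\in\mathbb R^{d\times(d+1)}$, let $\mathcal G(G)$ be the symmetric matrix with $\mathcal G(G)w=\nabla_w\langle G,\Delta\theta\rangle$. Given matrices $\Lambda(s)\in\mathbb R^{D\times D}$ for $s\in[0,1]$, let $(\Delta,\theta)=\Lambda(s)\Gamma\xi$ with $\xi\sim\mathcal N(0,I_D)$, and solve

$$\partial_sH_s=\bar\theta(s)\tilde H_s,\qquad H_0=x,\qquad \bar\theta(s)=\mathbb E_\xi[\Delta\theta].\tag{3}$$

Let $\Phi(s)$ be the linear part of $x\mapsto H_s$, and let $Q_s=Q\Phi(1)\Phi(s)^{-1}$. Linear training is the equation

$$\dot\Lambda_t(s)=-\mathcal G(\bar G_t(s))\Lambda_t(s),\quad \Lambda_0=I,\qquad \bar G(s)=\mathbb E\big[Q_s^\top(QH_1-y)\tilde H_s^\top\big].\tag{4}$$

**Proposition 3.3.** Under Assumption 3.2(i), equation (4) has a global solution, continuous in $s$. As $t\to\infty$, $\bar G_t\to0$ and $\Lambda_t\to\Lambda_\infty$ uniformly and exponentially fast. The limiting map $x\mapsto QH_1$ is the best affine fit.

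Let $r$ be $y$ minus its best affine fit. With $H_s$ and $Q_s$ evaluated at $\Lambda_\infty$, define

$$\bar V_s(\Delta,\theta)=c_m\,\mathbb E\big\langle r,\;Q_s\Delta(\theta\tilde H_s)^m\big\rangle.\tag{5}$$

This polynomial is homogeneous of degree $q$ and odd in $\Delta$. The functions $(a\cdot\tilde H_s)^m$ span all polynomials in $x$ of degree at most $m$. Thus $\bar V_s\ne0$ by Assumption 3.2(ii), and $\bar V_s$ takes positive values.

Let $\tau(s,w)\in(0,\infty]$ be the blow-up time of $\dot\zeta=\nabla\bar V_s(\zeta)$ with $\zeta(0)=w$. It is lower semicontinuous, homogeneous of degree $2-q$ in $w$, and finite when $\bar V_s(w)>0$ (Lemma A.2). Hence

$$\tau_*=\min_{s\in[0,1],\,|\xi|\le1}\tau\big(s,\Lambda_\infty(s)\Gamma\xi\big)\in(0,\infty).\tag{6}$$

Let $\Sigma_*$ be the set of minimizing depths $s$.

### 3.2 Informal derivation of the deep network limit

Small layers are nearly linear, so at first $w_k(t)\approx\Lambda_t(k/L)w_k(0)$. Once the affine part of the data is fitted, the linear force vanishes and $\dot w_k\approx\nabla\bar V_{k/L}(w_k)$. Since $q>2$, this equation blows up in finite time, and larger layers blow up sooner. The vectors $w_k(0)$ fill an ellipsoid of size $\lambda$, so the first blow-up occurs near time $\tau_*T_L$. A typical layer would need a time of order $L^{(q-2)/2}\gg T_L$.

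The difficulty is that the leading layers are nearly tied. One expects their blow-up times to differ by a relative amount $1/\log L$, which is no larger than the effect of their interaction with the other layers. Continuous dependence therefore cannot identify a single winner. We show instead that an exact tie requires a layer to linger near a strict saddle of a rescaled flow, and that this is polynomially unlikely.

### 3.3 Statement of the results

**Theorem 3.4 (Linear regime).** Suppose Assumptions 3.1 and 3.2 hold, and let $\tau<\tau_*$. W.h.p., $\max_k|w_k(t)|\le C\lambda$ for all $t\le\tau T_L$. Moreover,

$$\sup_{t\le\tau T_L}\ \max_{k,i}\ \big|h_k(t,x_i)-H_{k/L}(t,x_i)\big|=o(1),$$

where $H(t,\cdot)$ solves (3) with $\Lambda=\Lambda_t$.

**Theorem 3.5 (Sparse limit).** Suppose Assumptions 3.1 and 3.2 hold. There are $\varepsilon_0>0$ and a random layer $k_*$ such that the following hold for every fixed $\varepsilon\in(0,\varepsilon_0]$.

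(i) $t_\varepsilon/T_L\to\tau_*$ and $\operatorname{dist}(k_*/L,\Sigma_*)\to0$ in probability.

(ii) For every $a'>0$, w.h.p.

$$c\,\varepsilon^{1/q}\le|w_{k_*}(t_\varepsilon)|\le C\varepsilon^{1/q},\qquad \max_{k\ne k_*}|w_k(t_\varepsilon)|\le L^{-1/2+a'}.$$

(iii) At time $t_\varepsilon$, the hidden states are uniformly within $o(1)$ of the solution of

$$\partial_sH_s=\bar\theta_L(s)\tilde H_s\quad(s\ne s_*),\qquad H_{s_*+}=H_{s_*}+\Delta_{k_*}\sigma(\theta_{k_*}\tilde H_{s_*}).\tag{7}$$

Here $s_*=k_*/L$ and $\bar\theta_L$ is a random coefficient. W.h.p. $\sup_s|\bar\theta_L(s)|\le C$, and the jump is at least $c\varepsilon$ for some input.

Parts (ii) and (iii) also hold at time $t_\varepsilon+t$ for every fixed $t>0$, with constants depending on $t$.

To describe what happens later, let $\ell(t)=\int_0^t\|\dot{\mathbf w}\|$ be the length of the trajectory. Let $p_k$ be the gradient of $\frac12|f-y|^2$ with respect to $h_k$.

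**Theorem 3.6 (Later stages).** Consider matrix blocks under Assumption 3.1 alone. Fix $R,\varepsilon>0$ and $s\in[0,1]$, and let $k_0=\lfloor s(L-1)\rfloor$. There is a constant $C$ such that w.h.p. the following hold.

(i) Whenever $\ell(t)\le R$, and for every $K\ge1$, replacing $\sigma$ by the identity in all but the $K$ largest layers changes the hidden states by at most $CK^{-(m-1)/2}$.

(ii) Either $\ell(CT_L)>R$, or at some time $t\le CT_L$,

$$\big|\mathbb E[p_{k_0}P(h_{k_0})]\big|\le\varepsilon\quad\text{for every monomial }P\text{ of degree at most }m.\tag{8}$$

Suppose polynomials of degree $m$ interpolate on the inputs, as they do generically when $N\le\binom{d+m}{m}$. Then (8) with $s=0$ bounds every $|\partial_xf(x_i)^\top(f(x_i)-y_i)|$ by a constant times $\varepsilon$. So, unless the trajectory becomes long or an input Jacobian degenerates, training reaches an arbitrarily small loss in time $O(T_L)$. This holds even for $M=1$.

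**Theorem 3.7 (End of training).** Let $n=1$, and take $N=d+2$ distinct inputs. Write $y=y_{\rm aff}+\gamma\hat r$, where $y_{\rm aff}$ is affine and $\hat r$ is a unit vector orthogonal to affine functions. Suppose Assumptions 3.1 and 3.2(i) hold. There is $\gamma_0>0$ such that, for fixed $\gamma\in(0,\gamma_0]$ and $a'>0$, w.h.p. the flow converges to a point of zero loss at which

$$c\gamma^{1/q}\le|w_{k_*}|\le C\gamma^{1/q},\qquad \max_{k\ne k_*}|w_k|\le L^{-1/2+a'}.$$

An example is $y=x^{(1)}+\gamma x^{(1)}x^{(2)}$ on $\{\pm1\}^2$, with $Q=(1,0)$.

### 3.4 Remarks on the results

The limits $L\to\infty$ and $t\to\infty$ do not commute. Taking the depth to infinity first gives a model that never leaves the affine maps. It misses a transition caused by one layer out of $L$.

The constant (6) is explicit when $Qx$ is the best affine fit and $\Gamma=gI$. Then $\Lambda_\infty=I$ and $\bar V_s=\bar V$ does not depend on $s$. For $\tanh$,

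$$t_\varepsilon\sim\frac{L}{16\,g^2\,\big(\max_{|w|=1}\bar V(w)\big)\log L}.$$

Theorem 3.6 is an alternative, not an unconditional convergence theorem. We do not prove that the length stays bounded, or that later layers are recruited one at a time.

### 3.5 Link with numerical experiments

In the linear regime, both $\Delta_k$ and $A_k$ are typically of size $L^{-1/2}$. In the notation of Cohen et al., $\alpha=\beta=1/2$. This lies on the line $\alpha+\beta=1$ that they observed, and the limit is their linear ODE.

At time $t_\varepsilon$, both $|\Delta_{k_*}|$ and $|A_{k_*}|$ are bounded below, since otherwise the layer would be nearly affine. This gives the last column of Table 1, which is the pattern they report for convolutional networks. That experiment used ReLU, weight decay and stochastic gradients, so our theorems do not cover it. They show that none of these ingredients is needed for sparsity.

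## 4 Conclusion

For smooth ResNets initialized at scale $L^{-1/2}$, the linear ODE describes a long transient. Nonlinear learning begins with the growth of one layer, at a time and depth given by a finite-dimensional variational problem. The resulting limit is a differential equation with a jump. It remains open to count the layers recruited at later stages and to extend the analysis to stochastic gradients.

## Appendix A. Proofs of Technical Results in Section 3

### A.1 Setup

The flow (2) is global, because $\|\mathbf w(t)-\mathbf w(t')\|^2\le|t-t'|\,\mathcal L(\mathbf w(0))$.

Let $\Pi$ be the orthogonal projection onto affine maps, so that $r=(I-\Pi)y$. Set $e=\Pi(f-y)$ and $z=(I-\Pi)f$. Then

$$\mathcal L=\tfrac12\|e\|^2+\tfrac12\|z-r\|^2,\qquad \mathcal L_{\rm aff}=\tfrac12\|r\|^2.$$

Let $J_k=\partial h_L/\partial h_k$, so that $p_k=J_k^\top Q^\top(f-y)$. Define

$$G_k=\mathbb E[p_{k+1}\tilde h_k^\top],\qquad V_k(\Delta,\theta)=-c_m\mathbb E\langle p_{k+1},\Delta(\theta\tilde h_k)^m\rangle,$$

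$$\mu=\max_k|w_k|,\qquad S=\Big(\sum_k|w_k|^{2q-2}\Big)^{1/2}.$$

On a ball $\|\mathbf w\|\le R$ we have $\sum_k|w_k|^q\le RS\le R^2\mu^{q-2}$. We write $\mathrm D$ for the derivative with respect to $\mathbf w$.

**Lemma A.1 (Estimates uniform in depth).** On any fixed ball, the following hold.

(a) $h_k$, $J_k$ and their first two derivatives in $\mathbf w$ are bounded.

(b) Replacing $\sigma$ by the identity in a set $I$ of layers changes $h_k$ and $J_k$ by at most $C\sum_{j\in I}|w_j|^q$. When $I$ contains all layers, the change $X$ satisfies $\|\mathrm DX\|\le CS$ and $\|\mathrm D^2X\|\le C\mu^{q-2}$. The same three bounds hold for $z$.

(c) $G_k=B_ke+N_k$, where the operator $B_k$ is bounded and Lipschitz in $\mathbf w$, $|N_k|\le C\|z-r\|S$, and $\|\mathrm DN_k\|\le CS$.

(d) The coefficients of $V_k$ are bounded and Lipschitz in $\mathbf w$, and

$$\dot w_k=-\mathcal G(G_k)w_k+\nabla V_k(w_k)+O(\|f-y\|\,|w_k|^q).\tag{9}$$

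*Proof.* Let $\rho(x)=\sigma(x)-x$, and use the activation $x+\iota\rho(x)$, $\iota\in[0,1]$, in the layers of $I$. Since $|h_{k+1}-h_k|\le C|w_k|^2|\tilde h_k|$, the hidden states are bounded.

Take $l\le2$ derivatives in $w_k$ and any fixed number in $h$. The block is then $O(|w_k|^{2-l})$, and its nonlinear part $\psi(h,w_k)=\Delta_k\rho(\theta_k\tilde h)$ is $O(|w_k|^{q-l})$. In a direction $\mathbf v$ we have $\sum_k|w_k||v_k|\le R\|\mathbf v\|$, so the discrete Grönwall lemma gives (a), uniformly in $\iota$.

The change in $h_k$ equals

$$\int_0^1\sum_{j\in I,\,j<k}\frac{\partial h_k^\iota}{\partial h^\iota_{j+1}}\,\psi(h_j^\iota,w_j)\,d\iota.\tag{10}$$

Differentiate (10), using $\sum_j|w_j|^{q-1}|v_j|\le S\|\mathbf v\|$ and $\sum_j|w_j|^{q-2}|v_j|^2\le\mu^{q-2}\|\mathbf v\|^2$. This gives (b) for $h_k$. The same argument applies to the joint recursion of the hidden state and its Jacobian. The linearized output is affine, which gives the bounds on $z$.

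For (c), write $f-y=e+(z-r)$ in $G_k$. If $J_{k+1}$ and $h_k$ are replaced by their linearized versions, the contribution of $z-r$ vanishes, since $z-r$ is orthogonal to affine maps. Subtract this zero term and use (b). Part (d) is Taylor's formula. ∎

In particular,

$$\Big|\frac{d}{dt}\log|w_k|\Big|\le C\big(|G_k|+\|f-y\|\,|w_k|^{q-2}\big).\tag{11}$$

We use three standard facts about Gaussian samples.

- **(G1)** $\max_k|L^{-1}\sum_{j<k}(\xi_j\xi_j^\top-I)|=o(1)$, and w.h.p. $L^{-1}\sum_k|\xi_k|^{2q}\le C$. Both statements survive setting to zero the $\xi_k$ above any threshold that tends to infinity.
- **(G2)** For a deterministic set of $L^{a+o(1)}$ layers, $0<a\le1$, the points $\xi_k/\sqrt{2a\log L}$ converge in probability to the closed unit ball in Hausdorff distance.
- **(G3)** For fixed $\eta\in(0,1)$, w.h.p. at most $L^{2\eta}$ layers satisfy $|\xi_k|^2>2(1-\eta)\log L$.

The last two hold because the Gaussian density at radius $\sqrt{2a\log L}$ is a constant times $L^{-a}$.

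Let $\mathcal V_K$ denote the homogeneous polynomials of degree $q$ on $\mathbb R^D$ with coefficients bounded by $K$.

**Lemma A.2 (Growth).** For all $K,v>0$ there is $\kappa>0$ with the following property. Suppose $V\in\mathcal V_K$ and $|\dot\zeta-\nabla V(\zeta)|\le\kappa|\zeta|^{q-1}$ on an interval. If $V(\zeta)\ge2v|\zeta|^q>0$ initially, then throughout the interval

$$V(\zeta)\ge v|\zeta|^q,\qquad \frac d{dt}|\zeta|^{2-q}\le-v.$$

*Proof.* Let $\omega=\zeta/|\zeta|$, and let $\nabla_T$ be the gradient on the sphere. Then

$$\frac d{dt}V(\omega)\ge|\zeta|^{q-2}|\nabla_TV|\,(|\nabla_TV|-\kappa).$$

By Sard's theorem, the restriction of $V$ to the sphere has a regular value in $(v,2v)$. On that level $|\nabla_TV|$ is bounded below, and this persists for nearby polynomials. Compactness of $\mathcal V_K$ gives a uniform lower bound. For smaller $\kappa$, the level cannot be crossed downwards. Finally, if $\kappa\le v$, then $\frac d{dt}|\zeta|^{2-q}\le-(q-2)(qv-\kappa)\le-v$. ∎

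We call such a solution *growing*. Its norm increases, and $\int^t|\zeta|^{q-1}\le C|\zeta(t)|$.

The lemma applies to (9) after a change of variables. Suppose that, on some interval, $\int|G_k|\le\varrho\le1$ and the coefficients of $V_k$ stay within $\varrho$ of those of a fixed $V$. Solve $\dot\Lambda_k=-\mathcal G(G_k)\Lambda_k$ from the identity and put $\zeta_k=\Lambda_k^{-1}w_k$. Then

$$|\Lambda_k-I|\le C\varrho,\qquad|\dot\zeta_k-\nabla V(\zeta_k)|\le C(\varrho+|\zeta_k|)\,|\zeta_k|^{q-1}.\tag{12}$$

The next lemma will exclude ties. It is a quantitative form of strict-saddle avoidance (Lee et al., 2016). Its first step is the talweg argument of D'Acunto and Kurdyka (2006).

**Lemma A.3 (Escape rate).** Fix $K>1$. Let $V\in\mathcal V_K$, and set

$$F(Y)=V(Y)-\frac{|Y|^2}{2(q-2)},\qquad\mathcal A=\{1/K\le|Y|\le K\}.$$

Let $g(u,Y)$, $0\le u\le U$, be continuous and $C^1$ in $Y$. Assume that, with suprema over $|Y|\le K+1$,

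$$\int_0^u\sup|\nabla g|\le K(1+u)\ \text{ for all }u,\qquad \sup(|g|+|\nabla g|)\le e^{-u}\ \text{ for }u\ge1.$$

Then the initial points whose solution of $Y'=\nabla F(Y)+g(u,Y)$ stays in $\mathcal A$ on $[0,U]$ have Lebesgue measure at most $Ce^{-cU}$. The constants depend only on $K$, $D$ and $q$.

*Proof.* We may assume that $U$ is large.

**Step 1: bounded length.** For $v\in F(\mathcal A)$, let $\nu(v)=\min\{|\nabla F(Y)|:Y\in\mathcal A,\ F(Y)=v\}$. We use two facts about semialgebraic families (van den Dries, 1998). A minimizer $Y(v)$ can be chosen semialgebraically in $v$ and the coefficients of $V$. Its domain then splits into a number of points and intervals, bounded independently of $V$, such that each coordinate is $C^1$ and monotone on each interval.

Differentiating $F(Y(v))=v$ gives $1\le\nu(v)|Y'(v)|$. Hence $\int dv/\nu(v)\le C_0$, uniformly in $V$.

Let $\varphi$ be a primitive of $1/\max(\nu,1/U)$. Consider a trajectory in $\mathcal A$, at times when $|g|\le1/(2U)$. If $|\nabla F|\ge1/U$, then $(\varphi\circ F)'\ge|\nabla F|/2\ge|Y'|/3$. Otherwise $(\varphi\circ F)'\ge-1/(2U)$ and $|Y'|\le3/(2U)$. So $|Y'|\le3(\varphi\circ F)'+3/U$ almost everywhere. The length on any such time interval is at most $3C_0+3$.

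**Step 2: leaving a small ball.** We claim that there is $\varrho>0$ with the following property. For any ball of radius $2\varrho$ centered at $Y_0\in\mathcal A$ and all large $u_1$, the points $Y(u_1)$ whose trajectories stay in the ball until $u_2$ have measure at most $Ce^{-(u_2-u_1)/4}$.

If $|\nabla F(Y_0)|>|Y_0|/(2(q-1))$, all trajectories leave in bounded time. Otherwise, Euler's identity

$$\nabla^2F(Y)\,Y=(q-1)\nabla F(Y)+Y$$

shows that $\mathsf H=\nabla^2F(Y_0)$ has an eigenvalue of at least $1/2$. Choose an open interval in $[1/4,1/2]$ of length $\beta=1/(4D+4)$ that contains no eigenvalue. Let $E_+$ and $E_-$ be the spectral subspaces above and below it.

For small $\varrho$, the difference $X$ of two trajectories in the ball satisfies $|X'-\mathsf HX|\le\beta|X|/8$. The cone $|X_-|\le|X_+|$ is therefore forward invariant, and $|X_+|'\ge|X_+|/4$ inside it. So each slice of our set parallel to $E_+$ has diameter at most $4\varrho e^{-(u_2-u_1)/4}$. Fubini's theorem proves the claim.

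**Step 3: choice of scale.** Fix an integer $J>(3C_0+3)/\varrho$ and a large constant $\Theta$. Put $u_j=U\Theta^{j-J}$ for $0\le j\le J$. Step 1 applies on $[u_0,U]$, so each surviving trajectory has length at most $\varrho$ on some $[u_j,u_{j+1}]$. During that interval it stays in one of a fixed finite family of balls of radius $2\varrho$.

By Liouville's formula, the Jacobian determinant of $Y(0)\mapsto Y(u_j)$ is at least $e^{-C(1+u_j)}$. The total measure is thus at most $C\sum_je^{Cu_j-(\Theta-1)u_j/4}$. For large $\Theta$ this is at most $Ce^{-u_0}$. ∎

### A.2 Proof of Proposition 3.3

Local existence among continuous fields follows from Picard iteration. Equation (4) is the gradient flow of the loss for $X=\Lambda\Gamma\in L^2([0,1])$. Let $e$ be the difference between $QH_1$ and the best affine fit. Then

$$\frac d{dt}\frac12\|e\|^2=-\|\dot X\|^2=-\int_0^1\mathbb E_\xi|\mathcal G(\bar G)w|^2\,ds,\qquad w=X(s)\xi.$$

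In the splitting $w=(\Delta,\theta)$, the matrix $\mathcal G$ is symmetric with zero diagonal blocks. Hence $\Lambda$ preserves $|\Delta|^2-|\theta|^2$, and its upper blocks satisfy $\Lambda_{11}\Lambda_{11}^\top-\Lambda_{12}\Lambda_{12}^\top=I$. It follows that

$$\mathbb E_\xi[\Delta\Delta^\top]\succeq cI,\tag{13}$$

where $c$ depends only on $\Gamma$. Since $\nabla_\theta\langle G,\Delta\theta\rangle=\Delta^\top G$, we get $\int|\bar G|^2ds\le C\|\dot X\|^2$.

Let $\bar A$ be the first $d$ columns of $\bar\theta$. Then $\partial_s\bar G=-\bar A^\top\bar G+(\bar G\bar\theta^\top,0)$. By Cauchy–Schwarz,

$$|\partial_s\bar G|\le C(\mathbb E_\xi|w|^2)^{1/2}\big(\mathbb E_\xi|\Delta^\top\bar G|^2+\mathbb E_\xi|\bar G\theta^\top|^2\big)^{1/2}.$$

For matrix blocks, the last bracket equals $\mathbb E_\xi|\mathcal G(\bar G)w|^2$. For scalar blocks it is at most a constant times this quantity, because the conservation law and (13) give $\mathbb E_\xi|\theta|^2\le C\,\mathbb E_\xi\delta^2$. Integrating in $s$ yields $|\bar G(0)|\le C(1+\|X\|)\|\dot X\|$.

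Initially $\bar\theta=0$, so the initial predictor is $Qx$. By Assumption 3.2(i), the affine maps with no larger loss form a compact set of maps of full rank. Hence $|\bar G(0)|=|(Q\Phi(1))^\top\mathbb E[e\tilde x^\top]|\ge c\|e\|$. Therefore

$$-\frac d{dt}\|e\|\ge\frac{c\|\dot X\|}{1+\|X\|}\ge c\,\frac d{dt}\log(1+\|X\|),$$

and $\|X\|$ is bounded. (Gassiat and Suciu, 2024, use a similar device.) Now $\|\dot X\|\ge c\|e\|$, so $e$ decays exponentially. Since $\int|\bar\theta|\le C\|X\|^2$, we also have $\sup_s|\bar G|\le C\|e\|$. The remaining claims follow from (4). ∎

### A.3 Proof of Theorem 3.4

**Step 1: bounded times.** Let $\bar w_k(t)=\Lambda_t(k/L)w_k(0)$ for $t\in[0,\infty]$. By (G1) and the uniform continuity of $\Lambda$, the sums $\sum_{j<Ls}\bar\Delta_j\bar\theta_j$ built from $\bar{\mathbf w}$ converge uniformly to $\int_0^s\bar\theta$. Their total variation is bounded. Summation by parts, Grönwall's lemma and Lemma A.1(b) show that, at $\bar{\mathbf w}(t)$, the quantities $h_k$, $QJ_k$ and $G_k$ equal $H_{k/L}$, $Q_{k/L}$ and $\bar G_t(k/L)$ up to $o(1)$.

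Thus $\bar{\mathbf w}$ solves (2) up to an error of norm $o(1)$. As $\nabla\mathcal L$ is Lipschitz on balls, $\|\mathbf w-\bar{\mathbf w}\|=o(1)$ on bounded time intervals. Equation (9) then gives $|w_k-\bar w_k|=o(1)|w_k(0)|$.

Put $\mathbf w^\infty=\bar{\mathbf w}(\infty)$. Choose $t_0=t_0(L)\le\log L$ tending to infinity so slowly that these estimates hold on $[0,t_0]$, and that

$$\|\mathbf w(t_0)-\mathbf w^\infty\|=o(1),\qquad\int_0^{t_0}\big(\|e\|+\max_k|G_k|\big)\le C.$$

For an affine map $v$, the $\theta$-components of $\mathrm De^*v$ at $\mathbf w^\infty$ have squared norm

$$\int_0^1\mathbb E_\xi\big|\Delta^\top\mathbb E[Q_s^\top v\tilde H_s^\top]\big|^2ds+o(1)\|v\|^2.$$

By (13), this is at least $c\|v\|^2$. Since $\mathrm De$ is Lipschitz, $\mathrm De\,\mathrm De^*\succeq cI$ on a ball $\mathcal B$ of fixed radius around $\mathbf w^\infty$. The flow lies in $\mathcal B$ on $[t_c,t_0]$ for some constant $t_c$.

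The flow equation reads

$$\dot{\mathbf w}=-\mathrm De^*e+\mathrm Dz^*(r-z),\qquad\dot e=\mathrm De\,\dot{\mathbf w}.\tag{14}$$

In $\mathcal B$, Lemma A.1 therefore gives

$$\frac d{dt}\|e\|\le-c\|e\|+C\|r-z\|S,\qquad\|\dot{\mathbf w}\|+\max_k|G_k|\le C\big(\|e\|+\|r-z\|S\big).\tag{15}$$

Integrating,

$$\int_{t'}^t\big(\|e\|+\|\dot{\mathbf w}\|+\max_k|G_k|\big)\le C\|e(t')\|+C\int_{t'}^t\|r-z\|S.\tag{16}$$

**Step 2: the plateau.** Take small constants $0<\eta\le a$, with $2\eta+2a(q-1)<1$. Define

$$\mathcal T=\{k:|\xi_k|^2>2(1-\eta)\log L\},\qquad\mu_1=\lambda L^a,\qquad\tau_\eta=\tau_*(1-\eta/2)^{-(q-2)/2}.$$

Let $t_1$ be the first time at which $\mu=\mu_1$, and let $\hat t=\min(t_1,\tau_\eta T_L)$. Constants called $C$ do not depend on $a$ or $\eta$. Those called $C_\eta$ may.

Work on the initial part of $[t_0,\hat t]$ on which $\mathbf w\in\mathcal B$ and $|w_k|\le K|w_k(0)|$ for all $k\notin\mathcal T$. By (G1) and (G3),

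$$S^2\le CK^{2q-2}L^{2-q}+L^{2\eta}\mu_1^{2q-2},\qquad\text{so}\quad S=O(L^{-(q-2)/2})=o(1/T_L).\tag{17}$$

The integral (16) from $t_0$ is thus $o(1)$. In particular $\|\mathbf w-\mathbf w^\infty\|=o(1)$, and (12) holds with $V=\bar V_{k/L}$ and $\varrho=o(1)$.

Hence $\zeta_k(t_0+\tau T_L)/\lambda$, as a function of $\tau$, solves the gradient flow of $\bar V_{k/L}$ with an error $o(1)|\zeta|^{q-1}$. It starts at $\Lambda_\infty(k/L)\Gamma\xi_k/\sqrt{2\log L}+o(1)$.

For $k\notin\mathcal T$, the limiting blow-up time is at least $\tau_*(1-\eta)^{-(q-2)/2}>\tau_\eta$. Compactness and continuous dependence give $|w_k|\le C_\eta\lambda$. Then (11) gives $|w_k|\le C_\eta|w_k(0)|$, with a constant independent of $K$. Taking $K$ larger than this constant, all these estimates hold on the whole of $[t_0,\hat t]$.

By (G2), the same argument gives $\mu\le C_\tau\lambda$ up to time $\tau T_L$, for any $\tau<\tau_*$. Since $\|\mathbf w-\mathbf w^\infty\|=o(1)$ there, Theorem 3.4 follows.

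**Step 3: the end of the plateau.** This step prepares the next proof. Let $K_0$ be a constant with $\mu(t_0)\le K_0\lambda$. Suppose $|\zeta_k|$ reaches $2K_0\lambda$ before $\hat t$. Then $|\zeta_k|^{2-q}$ has fallen by at least $cT_L$ in a time at most $CT_L$. At some earlier instant, therefore, $\bar V_{k/L}(\zeta_k)\ge2v|\zeta_k|^q$, where $v>0$ does not depend on $a$ or $\eta$. By Lemma A.2, $\zeta_k$ is growing from then until $\hat t$.

Every layer is thus either $O(\lambda)$ or growing, which gives

$$\mu(t)^{q-2}\le\frac{C}{\hat t-t+\mu_1^{2-q}}\quad(t\le\hat t),\qquad\int_0^{\hat t}\mu^{q-2}\le C+Ca\log L.\tag{18}$$

By (G2), some layer has $(k/L,\xi_k/\sqrt{2\log L})$ converging to a minimizer in (6). For any fixed $K$, this layer exceeds $K\lambda$ by time $(\tau_*+o(1))T_L$, unless $\hat t$ comes first. By (18), $\hat t$ follows within $CK^{2-q}T_L$. Consequently,

$$\hat t=t_1=(\tau_*+o(1))T_L.$$

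Let $k_*$ be a layer with $|w_{k_*}(t_1)|=\mu_1$. At any fixed distance from $\Sigma_*$, the limiting blow-up times exceed $\tau_*$ by a fixed amount, so those layers are still $O(\lambda)$ at $t_1$. Hence $\operatorname{dist}(k_*/L,\Sigma_*)=o(1)$. ∎

### A.4 Proof of Theorem 3.5

We fix $a$ sufficiently small, then any $a'\in(0,a)$, and finally $\eta$. The layer $k_*$ depends only on $a$.

**Step 1: decoupling the large layers.** We use the cavity method (Mézard et al., 1987). Let $\mathbf w^\circ$ solve (2) with $w_k^\circ(0)=0$ for $k\in\mathcal T$ and the other initial weights unchanged. The layers in $\mathcal T$ then stay at zero. This flow is measurable with respect to the σ-field $\mathcal F$ generated by $\mathcal T$ and $(\xi_k)_{k\notin\mathcal T}$.

Steps 1 and 2 of A.3 apply to $\mathbf w^\circ$ on all of $[0,\tau_\eta T_L]$. They give $\mu^\circ\le C_\eta\lambda$, and, with (15),

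$$\begin{gathered}\int_0^{\tau_\eta T_L}\big(\|e^\circ\|+\max_k|G_k^\circ|\big)\le C,\\ \|\dot{\mathbf w}^\circ\|+\max_k|G_k^\circ|=o(1/T_L)\quad\text{for }t\ge\tau_*T_L/4.\end{gathered}\tag{19}$$

Put $Z=\|\mathbf w-\mathbf w^\circ\|+C_1\|e-e^\circ\|$. By (G2), (G3) and Grönwall's lemma, $Z\le C\lambda L^\eta$ on $[0,t_c]$. Subtract the two copies of (14) and use Lemma A.1 on the segment joining the two flows. For a large enough $C_1$, this gives on $[t_c,t_1]$

$$\dot Z\le-\|e-e^\circ\|+C\big(\|e^\circ\|+(\mu+\mu^\circ)^{q-2}\big)Z.$$

By (18), (19) and Lemma A.1(c),

$$\sup_{t\le t_1}Z+\int_0^{t_1}\max_k|G_k-G_k^\circ|\le C_\eta\lambda L^{\eta+Ca}\log L\le L^{-2/5},\tag{20}$$

provided $a$ is small.

For $k\in\mathcal T$, let $\hat w_k$ solve

$$\dot{\hat w}_k=-\mathcal G(G_k^\circ)\hat w_k+\nabla V_k^\circ(\hat w_k),\qquad\hat w_k(0)=w_k(0).$$

Given $\mathcal F$, these processes are independent. As long as $X=w_k-\hat w_k$ satisfies $|X|\le\lambda$, equation (9) gives

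$$|\dot X|\le C\big(|G_k^\circ|+(\mu+\lambda)^{q-2}\big)|X|+C\mu_1|G_k-G_k^\circ|+C\mu_1(Z+\mu_1)\mu^{q-2}.$$

For small $a$, (18)–(20) then yield

$$\sup_{t\le t_1}|w_k-\hat w_k|\le\lambda L^{-1/4}.\tag{21}$$

**Step 2: there are no ties.** We claim that w.h.p.

$$\max_{k\ne k_*}|w_k(t_1)|\le\lambda L^{a'}.\tag{22}$$

Let $\mathsf h=(\lambda L^{a'})^{2-q}$, and let $t$ be the multiple of $\mathsf h$ with $t\le t_1<t+\mathsf h$. Suppose $|w_k(t_1)|\ge\lambda L^{a'}$. Then $k\in\mathcal T$.

For $t'\le t-\mathsf h$, (18) gives $|w_k(t')|^{q-2}\le C/(t-t')$. In the other direction, (11) gives $|\frac d{dt}|w_k|^{2-q}|\le C|G_k||w_k|^{2-q}+C$. Integrating backwards from $t_1$, we obtain $|w_k(t')|^{2-q}\le C(t-t')$. By (21), the following event therefore occurs:

$$E_k(t):\qquad 1/K\le(t-t')^{1/(q-2)}|\hat w_k(t')|\le K\quad\text{for all }t'\in[0,t-\mathsf h].$$

The constant $K$ does not depend on $a'$ or $\eta$.

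Now fix a deterministic multiple $t$ of $\mathsf h$ in $[\tau_*T_L/2,\tau_\eta T_L]$. Condition on $\mathcal F$, within the $\mathcal F$-measurable event on which (19) and (G3) hold. Use the self-similar variables of Giga and Kohn (1985):

$$t-t'=te^{-u},\qquad Y(u)=(t-t')^{1/(q-2)}\hat w_k(t').$$

Then $Y$ solves the equation of Lemma A.3, with $V=V^\circ_{k,t}$ and

$$g(u,Y)=\nabla(V^\circ_{k,t'}-V^\circ_{k,t})(Y)-(t-t')\,\mathcal G(G_k^\circ(t'))\,Y.$$

Since $du=dt'/(t-t')$, the first bound in (19) gives the integral condition on $\nabla g$. For $u\ge1$ we have $t'\ge t/2$, so the second bound gives $|g|+|\nabla g|\le o(1)e^{-u}$. The horizon is $U=\log(t/\mathsf h)\ge a'\log L-C$.

Given $\mathcal F$, the vector $\xi_k$ is Gaussian conditioned on $|\xi_k|^2>2(1-\eta)\log L$. As $D\ge2$, that event has probability at least $L^{-(1-\eta)}$, so the conditional density is bounded. Thus

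$$Y(0)=(t/T_L)^{1/(q-2)}\,\Gamma\xi_k/\sqrt{2\log L}$$

has density at most $C(\log L)^{D/2}$. Lemma A.3 gives, for large $L$,

$$\mathbb P(E_k(t)\mid\mathcal F)\le L^{-ca'},$$

with $c$ independent of $\eta$.

If $E_k(t)$ and $E_k(\tilde t)$ both hold with $t<\tilde t$, evaluating them at $t'=t-\mathsf h$ shows that $\tilde t-t\le K^{2(q-2)}\mathsf h$. So $E_k(t)$ holds for a bounded number of grid points, and $\sum_t\mathbb P(E_k(t)\mid\mathcal F)\le C$. By conditional independence,

$$\sum_{k\ne l\in\mathcal T}\ \sum_t\mathbb P\big(E_k(t)\cap E_l(t)\mid\mathcal F\big)\le CL^{4\eta-ca'}.$$

Choosing $\eta<ca'/5$ proves (22).

**Step 3: growth of the winner.** Write $w_*=w_{k_*}$ and $s_*=k_*/L$. At time $t_1$ we have $\bar V_{s_*}(w_*)\ge(v-o(1))|w_*|^q$. Restart (12) at $t_1$, and fix small constants $\varrho_2\ll\varrho_1$. Consider the maximal interval after $t_1$ on which

$$|\zeta_*|\le\varrho_2,\qquad\|\mathbf w-\mathbf w^\infty\|+\int_{t_1}^t\max_k|G_k|\le\varrho_1,\qquad|w_k|\le2|w_k(t_1)|\ \ (k\ne k_*).$$

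For small $\varrho_1$, the flow stays in $\mathcal B$ and $\zeta_*$ is growing, by Lemma A.2 with $v/4$. So the interval has length at most $C\mu_1^{2-q}=o(T_L)$.

As in (17), $S\le C_\eta L^{-(q-2)/2}+|w_*|^{q-1}$, and hence $\int S\le C\varrho_2+o(1)$. By (16), the second quantity above is at most $C\varrho_2+o(1)$. By (11) and (22), every other layer satisfies

$$\log\frac{|w_k(t)|}{|w_k(t_1)|}\le C\varrho_2+o(1)+CL^{-(a-a')(q-2)}.$$

For small $\varrho_2$, the last two constraints are never reached. The interval therefore ends with $|\zeta_*|=\varrho_2$.

On this interval, the terms $j\ne k_*$ in (10) sum to $o(1)$. The remaining term gives

$$\langle r,z\rangle=\bar V_{s_*}(w_*)+O(\varrho_2)|w_*|^q+o(1)\ge c|w_*|^q-o(1).\tag{23}$$

Also $\|z\|\le C|w_*|^q+o(1)$, and (15) gives $\|e\|\le C|w_*|^{q-1}+o(1)$. Since

$$\mathcal L_{\rm aff}-\mathcal L=\langle r,z\rangle-\tfrac12\|z\|^2-\tfrac12\|e\|^2$$

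and $2q-2>q$, we conclude that

$$c|w_*|^q-o(1)\le\mathcal L_{\rm aff}-\mathcal L\le C|w_*|^q+o(1).$$

Before $t_1$ we have $\|z\|=o(1)$, so $\mathcal L\ge\mathcal L_{\rm aff}-o(1)$. Thus $t_\varepsilon$ lies in our interval whenever $\varepsilon\le\varepsilon_0$, a small multiple of $\varrho_2^q$. This proves (i) and (ii).

During a further fixed time, $\|\mathbf w\|$ stays bounded. By (11), each $|w_k|$ changes by a bounded factor, which extends (ii).

**Step 4: hidden states.** By Lemma A.1(b), linearizing all layers except $k_*$ changes the hidden states by $o(1)$. The layers of $\mathcal T\setminus\{k_*\}$ have total squared norm at most $CL^{2\eta+2a'}\lambda^2=o(1)$, so they can be removed. All remaining layers other than $k_*$ satisfy $|w_k|\le C_\eta|w_k(0)|$.

Divide $[0,1]$ into equal cells whose number tends to infinity slowly. Let $\bar\theta_L$ be constant on each cell, with integral equal to $\sum\Delta_k\theta_k$ over the layers $k\notin\mathcal T$ in that cell. By (G1), $\bar\theta_L$ is bounded w.h.p. The comparison in Step 1 of A.3, applied before and after $k_*$, gives (7).

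Finally, $\|z\|\ge\varepsilon/\|r\|$, whereas the network without layer $k_*$ is affine up to $o(1)$. The layers after $k_*$ form a Lipschitz map, so the jump is at least $c\varepsilon$ for some input. ∎

### A.5 Proof of Theorem 3.6

While $\ell\le R$, w.h.p. $\|\mathbf w\|\le R'$ for a constant $R'$. All but the $K$ largest layers then have $|w_k|^2\le R'^2/K$. Part (i) follows from Lemma A.1(b). We prove (ii).

**Step 1: length controls the linear force.** For matrix blocks, the forward and backward recursions give the exact identities

$$\mathbb E[p_k\tilde h_k^\top]=G_k+A_k^\top\nabla_{\theta_k}\mathcal L,\qquad\mathbb E[p_{k+1}\tilde h_{k+1}^\top]=G_k+\big((\nabla_{\Delta_k}\mathcal L)\Delta_k^\top,0\big).$$

Hence

$$|G_{k+1}-G_k|\le|w_k||\dot w_k|+|w_{k+1}||\dot w_{k+1}|.\tag{24}$$

Let $T$ be any fixed multiple of $T_L$, and suppose $\ell(T)\le R$. Work on the initial part of $[0,T]$ on which $\int\max_k|G_k|\le B$. Solve $\dot\Lambda_k=-\mathcal G(G_k)\Lambda_k$ from $\Lambda_k(0)=I$. Then $|\Lambda_k^{\pm1}|\le C_B$, and (24) gives $\sum_k|\Lambda_{k+1}-\Lambda_k|\le C_B$.

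Let $\mathcal K=\{k:|\xi_k|\le(\log L)^{1/4}\}$. These layers start at size $o(\lambda)$, so (9) gives $|w_k-\Lambda_kw_k(0)|=o(1)|w_k(0)|$ for them. The bound (13) holds for each $\Lambda_k$. Summation by parts and (G1) therefore give

$$\sum_{k\in\mathcal K}\Delta_k\Delta_k^\top\succeq cI,$$

with $c$ independent of $B$.

On the other hand, $\dot\theta_k=-\Delta_k^\top G_k+O(|w_k|^{q-1})$, and $|G_k-G_0|\le2R'\|\dot{\mathbf w}\|$ by (24). Taking the root sum of squares over $\mathcal K$, we obtain

$$\max_k|G_k|\le C_R\|\dot{\mathbf w}\|+C_BL^{-(q-2)/2}.\tag{25}$$

The last term integrates to $o(1)$. With $B=C_RR+1$, these bounds hold on all of $[0,T]$.

**Step 2: a quiet interval.** We choose constants in the following order: $\varrho_1$ small in terms of $R$ and $\varepsilon$; then $\varrho\ll\varrho_1$; an integer $J>R/\varrho$; $A$ large; and $K$ much larger than $A$.

Put $T_j=K^jT_L$, and suppose $\ell(T_J)\le R$. For some $0\le j<J$,

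$$\ell(T_{j+1})-\ell(T_j)\le\varrho.$$

We show that (8) holds at time $T_j$. Suppose it does not.

Define $a_j\in(0,1)$ by $\sqrt{a_j}\,\lambda=AT_{j+1}^{-1/(q-2)}$. This number does not depend on $L$. Let $W$ be a deterministic window of $\lceil L^{a_j}\rceil$ consecutive layers containing $k_0$.

By (G2), the layers of $W$ start at size $O(\sqrt{a_j}\lambda)$. Since $(\sqrt{a_j}\lambda)^{q-2}T_j=A^{q-2}/K$ is small, (9) gives

$$|w_k(t)-\Lambda_k(t)w_k(0)|\le C_B\frac{A^{q-2}}K\sqrt{a_j}\,\lambda\qquad(k\in W,\ t\le T_j).\tag{26}$$

In particular $\sum_{k\in W}|w_k|^2=o(1)$ up to time $T_j$. So $h_k$, $p_k$ and $V_k$ are constant across $W$ up to $o(1)$. By (24) and Cauchy–Schwarz, so is $\Lambda_k$.

The coefficients of $V_{k_0}$ are fixed nonzero multiples of the moments in (8), up to $o(1)$, and $V_{k_0}$ is odd in $\Delta$. Since (8) fails, there is a unit vector $\omega$ with $V_{k_0}(\omega)\ge c\varepsilon$ at time $T_j$.

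The image of the unit ball under $\Lambda_{k_0}\Gamma$ contains $c_B\omega$ for some $c_B>0$. By (G2) and (26), some $k\in W$ satisfies

$$\frac{w_k(T_j)}{\sqrt{a_j}\,\lambda}=c_B\omega+O(A^{q-2}/K)+o(1).$$

For large $K$, this layer has $V_k(w_k)\ge\frac12c\varepsilon|w_k|^q$.

**Step 3: that layer grows.** On $[T_j,T_{j+1}]$, the coefficients of $V_k$ vary by $O(\varrho)$, and $\int|G_k|\le C_R\varrho+o(1)$ by (25). By (12) and Lemma A.2, $\zeta_k$ is growing as long as $|\zeta_k|\le\varrho_1$. It reaches $\varrho_1$ within a time

$$C_{B,\varepsilon}(\sqrt{a_j}\lambda)^{2-q}=C_{B,\varepsilon}A^{2-q}\,T_{j+1}\le T_{j+1}/2,$$

for large $A$. The trajectory then has length at least $\varrho_1/2>\varrho$ on $[T_j,T_{j+1}]$, a contradiction. This proves (ii) with $C\ge K^J$. ∎

### A.6 Proof of Theorem 3.7

Assumption 3.2(ii) holds. Otherwise the affine functions on the inputs would be closed under products. They would then form an algebra that separates points, of dimension $d+2$ rather than $d+1$.

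Assumption 3.2(i), the linear flow and the ball $\mathcal B$ do not depend on $\gamma$. Moreover $\bar V_s=\gamma\hat V_s$ with $\hat V_s$ independent of $\gamma$, so $\tau_*$ is proportional to $1/\gamma$. Step 3 of A.3, read in the time $\gamma t$, gives

$$\hat V_{s_*}(w_*)\ge\hat v|w_*|^q\quad\text{at time }t_1,$$

with $\hat v>0$ independent of $\gamma$.

The orthogonal complement of the affine functions is a line, so $r-z=\chi\hat r$ for a scalar $\chi$, with $\chi(t_1)=\gamma+o(1)$. While $\chi>0$, put $E=\|e\|/\chi$. In $\mathcal B$, equations (14) and (15) give

$$|\dot\chi|\le CS\chi(E+S),\qquad\dot E\le-cE+CS+CSE(E+S).$$

Since $E(t_1)=o(1)$, we have $E\le C\varrho_2+o(1)$ as long as $S\le\varrho_2$ and $\varrho_2$ is small. In particular, $\chi$ cannot vanish in finite time.

Use the clock $d\tau=\chi\,dt$. The potential in (9) becomes $V_k/\chi$. Its coefficients differ from those of $\hat V_{k/L}$ by at most $C(E+\|\mathbf w-\mathbf w^\infty\|)+o(1)$. The remainder in (9) becomes $O(|w_k|^q)$, and the last integral in (16) becomes $\int S\,d\tau$. Step 3 of A.4 therefore applies in this clock, with $\varrho_1$, $\varrho_2$ and its other constants independent of $\gamma\le1$. The analogue of (23) reads

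$$\gamma-\chi=\langle\hat r,z\rangle\ge c|w_*|^q-o(1).$$

Since $\chi>0$, we get $|w_*|\le C\gamma^{1/q}$. For small $\gamma_0$, $|\zeta_*|$ thus never reaches $\varrho_2$, and the estimates of that step hold for all $t\ge t_1$. In particular, every other layer stays below $2\lambda L^{a'}$.

As $\zeta_*$ is growing, $\int_{t_1}^\infty\chi\,dt<\infty$. The loss is nonincreasing and satisfies $\mathcal L\le\chi^2$, so it tends to zero. By (16), the trajectory has finite length and hence converges. At its limit,

$$\gamma=\|z\|\le C|w_*|^q+o(1),$$

which gives the lower bound on $|w_*|$. ∎
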